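# DatalogMTL with Perturbed Interval Bounds – Eventually Constant Models and Smoothed Polynomial Data Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least models of DatalogMTL programs can be periodic, and fact entailment is PSpace-complete in data complexity. We show, for the full language, that both phenomena are fragile under perturbation of the interval bounds in the rules.

First, let all bounds be loosened or tightened by a common amount $s$. For each database, the least model is eventually constant for all but at most $2N$ values of $s$, where $N$ is the number of ground atoms. Second, for a fixed program we compute finite lower and upper approximations of the least model, accurate up to a change of $h$ in the bounds, in time polynomial in the database size and $1/h$.

Our main result is a smoothed analysis. Fix a program and a database, and then add independent noise of width $\sigma$ to the bounds, using sufficiently many bits (logarithmically many suffice). With probability $1-p$, we compute the exact least model of the perturbed program in time polynomial in the database size, the number of bits, $1/\sigma$ and $1/p$. The algorithm never returns a wrong model. Finally, for bounded past diamonds and boxes, we determine which linear ties between bounds restore PSpace-hardness.

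## 1 Introduction

DatalogMTL [7] adds the operators of metric temporal logic to Datalog and interprets them over the rational timeline. Its rules can recurse through time, and this is expensive. Fact entailment is ExpSpace-complete [7], and it is PSpace-complete in data complexity [18]. Least models need not consist of finitely many facts, so complete reasoners search for periods or resort to automata [21, 22, 23].

Bellomarini, Nissl and Sallinger [5] sort least models into three types: (i) finite, (ii) eventually constant, and (iii) eventually periodic. The first two can be stored as ordinary sets of facts. They look for the border between (ii) and (iii), and give sufficient criteria for type (ii) in two fragments that have one kind of temporal operator each.

**Challenge.** The border is hard to see in the syntax. Periodicity survives even if the rules are linear, no head is repeated, and no interval is punctual.

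*Example 1* (from [5, Proposition 4]). Take the fact $A@[0,3]$ and the rules
$$\Diamond^-_{[5,6]}A\to B,\qquad \boxminus_{[4,5]}B\to A .$$
Then $A$ holds exactly on the intervals $[10m,10m+3]$ for $m\in\mathbb N$.

Such a signal is a clock, and a clock can drive a PSpace computation.

**Solution.** We look at the numbers in the rules. Change the intervals of Example 1 to $[5-s,6+s]$ and $[4+s,5-s]$, with $|s|$ small. Each pass through the rules now changes the length of the pulse by $4s$. For $s<0$ the pulses die out, and for $s>0$ they merge. The clock exists only at $s=0$.

We prove that every DatalogMTL program behaves in this way, and we turn this into algorithms. The main contributions are as follows. The first three allow arbitrary recursion, past and future operators, since and until, unbounded intervals, and binary timestamps.

- **A threshold theorem** (Theorem 1). Fix a program and a database, and loosen all bounds by $s$. Each ground atom has a threshold. Below it the atom is eventually false, and above it the atom is eventually true. Proper type (iii) behaviour occurs only at thresholds.
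- **A worst-case approximation scheme** (Theorem 2). For a fixed program, the least model can be enclosed between two finite sets of facts, up to a tolerance $h$ in the bounds, in time polynomial in the database size and $1/h$. Answers that are stable under this tolerance are found exactly.
- **Smoothed polynomial data complexity** (Theorem 3). If the bounds receive sufficiently fine random noise, independent of the database, then with high probability the entire least model of the perturbed program is computed exactly in polynomial time. The degree of the polynomial in the size of the grounding is an absolute constant.
- **Limits** (Theorem 4 and Proposition 1). For bounded past diamonds and boxes, a linear condition decides which exact ties between bounds can restore hardness. The noise must be independent of the data. The dependence on $1/h$ and on the inverse noise width cannot be made polylogarithmic unless PSpace collapses to P or ZPP, respectively.

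The perturbed setting suits bounds that are estimates, such as timeouts and observation windows. It does not preserve the meaning of an exact calendar rule, and Theorem 4 shows that exact delays are enough for hardness.

**Organization.** Section 2 fixes notation. Section 3 studies eventually constant models, and Section 4 gives the algorithms. Section 5 contains the lower bounds. Sections 6 and 7 discuss related work and conclude. All proofs are in Appendix A.

## 2 Preliminaries

**Syntax of DatalogMTL.** A *program* $\Pi$ is a finite set of rules of the forms
$$P_1\land\dots\land P_m\to P_0\quad(m\ge0),$$
$$P_1\,\mathcal S_\varrho\,P_2\to P_0,\qquad P_1\,\mathcal U_\varrho\,P_2\to P_0,\qquad \boxminus_\varrho P_1\to P_0,\qquad \boxplus_\varrho P_1\to P_0 .$$
The $P_i$ are relational atoms. Each $\varrho$ is a non-negative interval, open or closed at either end, with endpoints in $\mathbb Q\cup\{\infty\}$. The diamonds $\Diamond^-_\varrho P$ and $\Diamond^+_\varrho P$ abbreviate $\top\,\mathcal S_\varrho\,P$ and $\top\,\mathcal U_\varrho\,P$, where $\top$ is defined by a rule with an empty body.

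Every DatalogMTL program can be put in this form without new intervals, by naming subformulas and turning boxes in heads into diamonds in bodies. We treat $\bot$ as a nullary predicate, so inconsistency means that $\bot$ is derived somewhere.

A *fact* $A@\varrho$ consists of a ground atom and an interval, possibly unbounded. A *database* $D$ is a finite set of facts. Rules are grounded over the constants of $\Pi$ and $D$. We use the following quantities:

- $X$ is the set of finite endpoints in $D$, together with $0$, and $n=|X|$;
- $N\ge1$ is the number of ground atoms in $D$ and the ground program;
- $G$ is the size in bits of $D$, the ground program, and the query if there is one.

For a fixed program, all three are polynomial in the size of $D$.

**Semantics of DatalogMTL.** An *interpretation* $I$ assigns a set $I(t)$ of ground atoms to each $t\in\mathbb Q$. We compare interpretations pointwise, and identify a set of facts with the least interpretation that satisfies it.

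The body $P_1\,\mathcal S_\varrho\,P_2$ holds at $t$ if $P_2$ holds at some $u$ with $t-u\in\varrho$ and $P_1$ holds throughout $(u,t)$. The body $\boxminus_\varrho P$ holds at $t$ if $P$ holds at all $u$ with $t-u\in\varrho$. The operators $\mathcal U$ and $\boxplus$ are the mirror images. Bodies are monotone in $I$, so $\Pi$ and $D$ have a least model.

An interpretation is *eventually constant* if, for some $T$, it is constant on $[T,\infty)$ and constant on $(-\infty,-T]$. This covers types (i) and (ii).

**Bounds and perturbations.** The *bounds* of $\Pi$ are the occurrences in its rules of interval endpoints other than $0$ and $\infty$. We list them as $\theta=(\theta_1,\dots,\theta_k)$ and assume $k\ge1$. An operator may be reused in several rules with shared bounds, as happens in the grounding.

We write $\Pi_\theta$ for the program with positive bounds $\theta$, and $M_\theta$ for the least model of $\Pi_\theta$ and $D$. An interval whose endpoints have crossed is empty. (A punctual box is best written as the equivalent diamond, since a box over an empty interval is vacuously true.)

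Each bound has a *sign*. Put $e_i=+1$ if $\theta_i$ is a right endpoint of $\mathcal S$ or $\mathcal U$, or a left endpoint of a box. Put $e_i=-1$ otherwise. Define
$$\theta\preceq\theta'\iff e_i\theta_i\le e_i\theta_i'\ \text{ for all } i,\qquad\qquad \theta^s=\theta+s\,e .$$
Passing from $\theta$ to $\theta^s$ *loosens* the program if $s>0$ and *tightens* it if $s<0$. If $\theta\preceq\theta'$, then every body that holds under $\theta$ holds under $\theta'$. Hence every model of $\Pi_{\theta'}$ is a model of $\Pi_\theta$, and $M_\theta\subseteq M_{\theta'}$.

Fix an integer $W\ge5$. We call $\theta$ *admissible* if $\theta\in[1,W]^k$, and *central* if $\theta\in[3,W-2]^k$. After a change of time unit, any program has central bounds, with $W$ linear in the ratio of its largest bound to its smallest. A vector has *precision* $b$ if its entries are multiples of $2^{-b}$.

For rational $g>0$, the *$g$-ruler* partitions the timeline into the points of $X+g\mathbb Z$ and the open intervals between them. An interpretation is *$g$-regular* if it is constant on each part. The following is known [18]; we include a proof.

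**Lemma 1.** *If all bounds are multiples of $g$, then applying the rules preserves $g$-regularity. In particular, $M_\theta$ is $g$-regular.*

An eventually constant least model is therefore a finite set of facts.

## 3 Eventually Constant Models

This section shows that, apart from exceptional bounds, a least model changes only near the timestamps of the database. We first prove a quantitative statement and then derive the threshold theorem.

### 3.1 Flat Models

Binary timestamps can be exponentially far apart. We must therefore control the gaps between them as well as the two infinite tails.

**Definition 1.** Let $L$ be a positive integer. An *$L$-zone* is a maximal interval of points at distance at least $L$ from $X$. A *gate* is a finite endpoint of a zone. An interpretation is *$L$-flat* if it is constant on each $L$-zone.

There are at most $n+1$ zones and $2n$ gates. The $L$-flat models of $\Pi_\theta$ and $D$ are closed under intersection, and they include the interpretation in which everything holds. So there is a *least $L$-flat model* $F_{\theta,L}$. It is monotone in $\theta$ and contains $M_\theta$. It equals $M_\theta$ exactly when $M_\theta$ is $L$-flat.

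We use two ways of deforming time. The first distorts durations slightly and pays for this by loosening the program.

**Lemma 2.** *Let $0<h\le1$, and let $\theta$ and $\theta^h$ be admissible. Let $f$ be an increasing piecewise linear bijection of the timeline that fixes $X$ pointwise and has slopes in $[1-h/W,\,1+h/W]$. Then $M_\theta(t)\subseteq M_{\theta^h}(f(t))$ for all $t$.*

The second changes the length of a long constant stretch, which the rules cannot detect. We define $f(I)$ by $f(I)(f(t))=I(t)$.

**Lemma 3.** *Let $\theta$ be admissible, and let $I$ satisfy the rules of $\Pi_\theta$ and be constant on $[\alpha,\beta]$. Let $f$ be an increasing bijection that is a translation on $(-\infty,\alpha]$ and a translation on $[\beta,\infty)$. If $\beta-\alpha>W$ and $f(\beta)-f(\alpha)>W$, then $f(I)$ satisfies the rules of $\Pi_\theta$.*

Together they reduce flatness to a test at the gates.

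**Lemma 4.** *Let $0<h\le1$, let $\theta^{-h}$ and $\theta^h$ be admissible, and let $L\ge2W^2/h$. If $M_{\theta^{-h}}(z)=M_{\theta^h}(z)$ at every gate $z$, then $M_\theta$ is $L$-flat.*

The idea is that Lemma 2 makes $M_\theta$ constant on a window around each gate. By Lemma 3, the part of the model between two such windows can be slid in either direction, and the result is again a model. The least model lies below all these copies of itself, so the sliding part is constant.

As the program is loosened, each atom can switch at most once at each gate. A counting argument now gives the key estimate. Put
$$L(h)=\lceil 12\,nNW^2/h\rceil .$$

**Lemma 5.** *Let $0<h\le1$, and let $\theta$ and $\theta^h$ be admissible. Then $M_{\theta^s}$ is $L(h)$-flat for some $s\in(0,h)$. Consequently,*
$$M_\theta\ \subseteq\ F_{\theta,L(h)}\ \subseteq\ M_{\theta^h}.$$

### 3.2 Thresholds

**Theorem 1.** *Let $\Pi_\theta$ be a DatalogMTL program and $D$ a database. For each ground atom $A$ there is $s_A\in\mathbb R\cup\{\pm\infty\}$ such that, for every rational $s$ for which $\theta^s$ has positive entries:*

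- *if $s<s_A$, then $A$ is false in $M_{\theta^s}$ from some time on;*
- *if $s>s_A$, then $A$ is true in $M_{\theta^s}$ from some time on.*

*The same holds towards the past, with a second threshold. Hence $M_{\theta^s}$ is eventually constant for all but at most $2N$ of these values $s$.*

The linear bound is optimal up to a constant factor. Disjoint copies of Example 1, loosened by different small amounts, have $N/2$ exceptional values.

With real bounds we obtain a statement about all databases at once.

**Corollary 1.** *Interpret DatalogMTL over the real timeline. For every program and Lebesgue-almost every $\theta\in\mathbb R_{>0}^k$, the least model of $\Pi_\theta$ and $D$ is eventually constant for every database $D$ with rational timestamps.*

## 4 Reasoning Algorithms

Lemma 5 suggests computing least flat models. We first use them as approximations, and then show how to certify that one of them is exact.

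### 4.1 Approximate Reasoning

Let $T_\theta(I)$ be the result of applying all ground rules of $\Pi_\theta$ once to $I$. Let $\mathtt{widen}(I)$ extend each atom that holds somewhere in an $L$-zone to the whole zone. Let $\theta[j]$ be $\theta$ rounded to precision $j$ in the tightening direction:
$$\theta[j]_i=e_i\,2^{-j}\lfloor 2^je_i\theta_i\rfloor .$$
If $\theta$ is admissible and has precision $b$, then $\theta[0]\preceq\dots\preceq\theta[b]=\theta$ are all admissible.

> **Algorithm 1.** $\mathtt{Flat}(\theta,L)$
>
> **Input:** $\Pi$, $D$, admissible $\theta$ of precision $b$, and a positive integer $L$
> **Output:** $F_{\theta,L}$
>
> 1. $I\gets\mathtt{widen}(D)$
> 2. **for** $j=0,\dots,b$ **do**
> 3. &emsp; **repeat** $I\gets\mathtt{widen}(I\cup T_{\theta[j]}(I))$ **until** $I$ is unchanged
> 4. **return** $I$

The algorithm stores $I$ as a list of maximal intervals for each atom. It reveals the bounds one bit at a time and keeps the facts already derived.

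To measure its cost, call $A@c$ a *level-$j$ cell* if $c$ is a zone, or a part of the $2^{-j}$-ruler outside the zones. Let $U_j$ be the number of level-$j$ cells contained in $F_{\theta[j],L}$ but not in $F_{\theta[j-1],L}$. For $j=0$ the latter is taken to be empty. The *work* of the call is $U=U_0+\dots+U_b$.

**Lemma 6.** *There are at most $7n^2NL\,2^j$ level-$j$ cells. Algorithm 1 returns $F_{\theta,L}$ as a set of at most $U$ facts, in time polynomial in $G$, $b$, $\log L$ and $U$.*

**Theorem 2.** *Given a program $\Pi_\theta$ with central bounds, a database $D$, and $h\in\{1,\frac12,\frac14,\dots\}$, one can compute finite sets of facts $I^-$ and $I^+$ with*
$$M_{\theta^{-h}}\subseteq I^-\subseteq M_\theta\subseteq I^+\subseteq M_{\theta^h}$$
*in deterministic time polynomial in $G$, $W$ and $1/h$. Moreover, $I^+$ is a model of $\Pi_\theta$ and $D$.*

This holds for every input, including those with periodic least models.

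**Corollary 2.** *Let $\theta$ be central and $0<h\le1$. If $\Pi_{\theta^{-h}}$ and $\Pi_{\theta^h}$ give the same answer to a fact entailment or consistency question over $D$, then the answer for $\Pi_\theta$ can be found in time polynomial in $G$, $W$ and $1/h$. The algorithm need not know $h$.*

### 4.2 Exact Reasoning

We need only one property of the noise. A set $E\subseteq\mathbb Q^k$ is an *up-set* if it is upward closed under $\preceq$.

**Definition 2.** Let $\varphi\ge1$. A random vector $\theta$ is *$\varphi$-smooth with precision $b$* if it is always central, always has precision $b$, and satisfies
$$\Pr[\theta^h\in E\text{ and }\theta\notin E]\le\varphi h$$
for every up-set $E$ and every positive multiple $h$ of $2^{-b}$.

**Lemma 7.** *Let $\theta^*$ have precision $b$, and let $v^{(1)},\dots,v^{(d)}\in\mathbb Z^k$. Let $\sigma\le1$ be a positive multiple of $2^{-b}$. Let $\xi_1,\dots,\xi_d$ be independent, each uniform on the multiples of $2^{-b}$ in a half-open interval of length $\sigma$. Suppose that*
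$$\theta=\theta^*+\textstyle\sum_j\xi_jv^{(j)}$$
*is always central, and that some integer combination $v=\sum_jc_jv^{(j)}$ has $e_iv_i\ge1$ for all $i$. Then $\theta$ is $\varphi$-smooth with $\varphi=\sum_j|c_j|/\sigma$.*

In particular, independent noise of width $\sigma$ on every bound gives $\varphi=k/\sigma$. A single random loosening of all bounds gives $\varphi=1/\sigma$.

> **Algorithm 2.** Exact reasoning
>
> **Input:** $\Pi$, $D$, and central $\theta$ of precision $b$
> **Output:** $M_\theta$, or "undecided"
>
> 1. **for** $h=1,\frac12,\dots,2^{-b}$ **do**
> 2. &emsp; $\mathit{lower}\gets\mathtt{Flat}(\theta^{-h},L(h))$
> 3. &emsp; $\mathit{upper}\gets\mathtt{Flat}(\theta,L(h))$
> 4. &emsp; **if** they agree on every $L(h)$-zone **then return** $\mathit{upper}$
> 5. **return** "undecided"

By Lemma 5, $M_\theta$ lies between $\mathit{lower}$ and $\mathit{upper}$. These two usually differ near the data. Agreement on the zones nevertheless proves that $M_\theta$ is flat, and hence that it equals $\mathit{upper}$ everywhere.

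**Theorem 3.** *Let $\Pi$ be a DatalogMTL program and $D$ a database.*

*(a) For every central $\theta$ of precision $b$, Algorithm 2 terminates. If it returns a set of facts, that set is exactly $M_\theta$.*

*(b) Let $\theta$ be $\varphi$-smooth with precision $b$, drawn after $\Pi$ and $D$ are fixed. Let $4nN\varphi\,2^{-b}\le p<1$. With probability at least $1-p$, Algorithm 2 returns $M_\theta$ after total work*
$$O\big((b+1)\,n^4N^3W^2\varphi^2/p^2\big),$$
*and hence in time polynomial in $G$, $W$, $b$, $\varphi$ and $1/p$.*

The bound is polynomial in $b$, although the finest ruler is exponentially fine. Each new bit doubles the number of cells, but it also halves our bound on the probability that a given cell is added.

For a fixed program, Theorem 3 gives polynomial time in the data. In combined complexity, $G$ and $W$ are at most exponential, so it gives exponential time whenever $\varphi$ and $1/p$ are at most exponential. These are the time bounds of plain Datalog. The output answers all fact entailment questions, decides consistency, and shows whether the model has type (i) or (ii).

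**Optimizations.** For a fixed program under independent noise, the bounds outside recursion can be left exact. Process the strongly connected components of the predicate dependency graph in order. For each component, apply once the rules whose bodies mention only earlier components. Then run Algorithm 2 on its remaining rules, with the facts found so far as the database. (If these rules have no bounds, Theorem 2 is already exact.) That database is independent of the noise in the current component. Since the number of components is fixed, the guarantees compose, with larger polynomials in the running time and in the required size of $2^b$.

## 5 Limits of Perturbation

An application may require some bounds to be tied exactly. A punctual operator, for instance, imposes $\theta_1=\theta_2$. We determine which ties are harmless for the operators of the forward propagating fragment.

Fix a finite set $\mathcal O$ of operators $\Diamond^-_\varrho$ and $\boxminus_\varrho$ with bounded intervals, and let $\theta$ list their bounds. A *program over $\mathcal O$* may use these operators any number of times. It may also use $\Diamond^-_{[0,\infty)}$, which has no bounds. The ties are described by a linear subspace $V\subseteq\mathbb Q^k$.

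**Definition 3.** $V$ is *balanced* if there is a nonzero $m\in\mathbb N^k$ such that $\sum_im_ie_i\theta_i=0$ for all $\theta\in V$.

**Theorem 4.** *Fix $\mathcal O$, $V$ and $W$.*

*(a) If $V$ is not balanced, then the noise of Lemma 7 along any fixed integer basis of $V$ is $O(1/\sigma)$-smooth, provided it stays central. Thus Theorem 3 applies to every program over $\mathcal O$, with noise that respects the ties.*

*(b) If $V$ is balanced, then some fixed program over $\mathcal O$ has PSpace-hard fact entailment. A single reduction is correct for all admissible $\theta\in V$ whose intervals are nonempty.*

So, as far as exact ties are concerned, balance is the generalization of punctuality that matters. It explains why banning punctual intervals does not suffice in [5]. Example 1 satisfies the balance equation $6+4=5+5$.

The remaining hypotheses of our algorithms are also needed.

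**Proposition 1.** *There are a program $\Pi$, whose only temporal operators are $\Diamond^-$ and $\boxminus$, and a central integer vector $\theta^*$ with the following properties.*

*(a) For every rational $\theta$ with $\|\theta-\theta^*\|_\infty\le1$, fact entailment for $\Pi_\theta$ is PSpace-hard in data complexity, and some database has a least model that is not eventually constant.*

*(b) There are a polynomial $r$ and a reduction from a PSpace-complete problem that, on input $w$, is correct for all $\theta$ with $\|\theta-\theta^*\|_\infty\le2^{-r(|w|)}$.*

By (a), a database chosen after the noise can cancel it. Part (a) also shows that the null set excluded in Corollary 1 can contain every rational point of an open set. By (b), $1/h$ cannot be replaced by $\log(1/h)$ in Theorem 2 unless P = PSpace. Likewise, $\varphi$ cannot be replaced by $\log\varphi$ in the running time of Theorem 3 unless ZPP = PSpace.

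## 6 Related Work

The three types of models, the question of the border between them, and Example 1 are due to Bellomarini et al. [5]. Their criteria are syntactic and apply to all databases, whereas ours are numerical and apply to all programs. Our proofs do not depend on their theorems.

Wałęga et al. established the data complexity of DatalogMTL and the ruler used in Lemma 1 [18]. They also found tractable fragments by restricting rule shapes and operators [19]. Later work studied programs whose materialisation terminates [20], and detected periods for programs and data with bounded intervals [21]. Current systems combine materialisation with automata or period detection [22, 23]. These methods treat the bounds exactly, so the general ones are subject to the PSpace lower bound. We know of no earlier smoothed analysis or polynomial approximation scheme for DatalogMTL.

Imprecision has a long history in verification. Banning punctual intervals makes metric temporal logic decidable [2]. Enlarged guards and drifting clocks have been studied for timed automata [15, 9, 6], and robustness yields decidability for certain hybrid systems [3]. Monotone dependence on bounds is familiar from parametric temporal logic [1]. Furia and Rossi [11] obtain under- and over-approximations of metric formulas by sampling.

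Lemma 2 is a version, for least models, of the known principle that a retimed signal satisfies a relaxed formula; see Deshmukh et al. [10]. We bound the slope of the retiming rather than its displacement, so that it can move points a long way when they are far from the data.

Theorem 1 resembles Hirsch's generic convergence theorems for strongly monotone systems [13], where genericity concerns initial states. Norrell et al. [14] observed the mechanism of Example 1 in rings of delay elements: pulses grow or vanish unless rising and falling edges travel equally fast.

Smoothed analysis is due to Spielman and Teng [17]. Refining an approximation until a certificate succeeds follows Beier and Vöcking [4]. Their method starts from a pseudopolynomial algorithm, whereas our problem is PSpace-hard already for fixed integer bounds. Widening comes from abstract interpretation [8], and revealing the input bit by bit from scaling algorithms [12].

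## 7 Conclusion

For a given database, periodic behaviour in DatalogMTL is confined to finitely many thresholds of the loosening parameter. This gives a worst-case approximation scheme for the full language, and exact reasoning in smoothed polynomial time in the data.

Two questions remain open. Our running times are polynomial in the ratio $W$ between time scales, and we do not know whether this dependence can be reduced. Also, Proposition 1(a) stores a schedule in the constants of the database. We do not know whether a database can cancel the noise of a program without variables.

## A Proofs

We argue for the past operators. The future operators are symmetric. We repeatedly use that an increasing bijection fixing $X$ pointwise maps each interval of $D$ onto itself.

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Let $I$ be $g$-regular, and let $t,t'$ lie in the same open part of the ruler. Choose an increasing bijection $f$ that fixes $X+g\mathbb Z$ pointwise, commutes with translation by $g$, and maps $t$ to $t'$. Then $f(I)=I$.

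For every multiple $c$ of $g$, we have $t\ge u+c$ iff $f(t)\ge f(u)+c$, and likewise for $>$. So $t-u\in\varrho$ iff $t'-f(u)\in\varrho$, for each interval $\varrho$ of the program. Hence each body has the same truth value at $t$ and $t'$.

Finally, $D$ is $g$-regular and unions preserve regularity. The least model arises from $D$ by a possibly transfinite iteration of the rules, so it is $g$-regular. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 2.** Put $J(t)=M_{\theta^h}(f(t))$. It suffices to show that $J$ is a model of $\Pi_\theta$ and $D$. It satisfies $D$ and the rules without temporal operators.

For $u\le t$, let $d=t-u$ and $d'=f(t)-f(u)$. Then
$$(1-h/W)\,d\le d'\le(1+h/W)\,d .$$
In particular, $d=0$ iff $d'=0$. For every $c\in(0,W]$,
$$d\ge c\ \Rightarrow\ d'\ge c-h,\qquad\qquad d\le c\ \Rightarrow\ d'\le c+h,\tag{1}$$
and the same holds with strict inequalities on both sides. Let $\varrho$ be an interval of $\Pi_\theta$, and $\varrho'$ the corresponding interval of $\Pi_{\theta^h}$.

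For a since operator, (1) shows that $d\in\varrho$ implies $d'\in\varrho'$. So if $u$ witnesses the body at $t$ in $J$, then $f(u)$ witnesses the loosened body at $f(t)$ in $M_{\theta^h}$.

For a box, (1) shows that $d\notin\varrho$ implies $d'\notin\varrho'$. So if $\boxminus_\varrho P$ holds at $t$ in $J$, then $\boxminus_{\varrho'}P$ holds at $f(t)$ in $M_{\theta^h}$.

In both cases the head belongs to $M_{\theta^h}(f(t))=J(t)$. ∎

**Proof of Lemma 3.** Rules without temporal operators are preserved by any bijection. Consider a past rule and a time point $t'$, and let $K=[t'-W,t']$.

Since $I$ is constant on $[\alpha,\beta]$, we may redefine $f$ inside this interval without changing $f(I)$. We do so in such a way that $f^{-1}$ is a translation on $K$. Note that $K$ cannot contain both $f(\alpha)$ and $f(\beta)$.

- If $K$ misses $(f(\alpha),f(\beta))$, nothing has to be done.
- If $K$ meets this interval and contains one of its endpoints, extend the translation from that side to all of $K$.
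- If $K$ lies inside this interval, translate it to any position inside $(\alpha,\beta)$.

There is room for the last two choices because $\beta-\alpha>W$. Interpolate linearly on the remainder.

Let $t=f^{-1}(t')$. For every $u\le t$, the distances $t-u$ and $t'-f(u)$ are either equal or both greater than $W$. They therefore belong to the same intervals of $\Pi_\theta$. So the body holds at $t'$ in $f(I)$ iff it holds at $t$ in $I$. The same is true of the head. ∎

**Proof of Lemma 4.** Write $M=M_\theta$. For a gate $z$, call $[z-W,z+W]$ its *window*.

*Claim I. $M$ is constant on each window.*

Let $u$ lie in the window of $z$. Let $f$ be the identity outside $(z-L,z+L)$, let $f(z)=u$, and interpolate linearly. Then $f$ fixes $X$ pointwise. The slopes of both $f$ and $f^{-1}$ differ from $1$ by at most
$$\frac{W}{L-W}\le\frac{2W}{L}\le\frac hW .$$
Applying Lemma 2 to $f$ and to $f^{-1}$ gives
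$$M_{\theta^{-h}}(z)\subseteq M(u)\subseteq M_{\theta^h}(z).$$
The outer sets are equal and do not depend on $u$.

*Claim II. $M$ is constant on each bounded zone $[z,z']$.*

If $z'-z\le2W$, the two windows intersect and cover the zone. Otherwise let $C=[z+W,z'-W]$ and take any $\eta$ with $|\eta|<W$. Let $f$ be the identity outside $(z-W,z'+W)$, translation by $\eta$ on $C$, and linear on the two windows.

The map $f$ is a composition of two maps as in Lemma 3. They change the lengths of the windows from $2W$ to $2W+\eta$ and $2W-\eta$, both of which exceed $W$. Also, $f$ fixes $X$ pointwise. So $f(M)$ is a model of $\Pi_\theta$ and $D$, and therefore $M\subseteq f(M)$. For $t\in C$ this gives
$$M(t+\eta)\subseteq f(M)(t+\eta)=M(t).$$
Since $\eta$ may have either sign, any two points of $C$ at distance less than $W$ carry the same atoms. Thus $M$ is constant on $C$. As $C$ meets both windows, the claim follows.

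*Claim III. $M$ is constant on each unbounded zone.*

For the zone $[z,\infty)$, let $f$ be the identity up to $z-W$, translation by $\eta$ on $C=[z+W,\infty)$, and linear on the window. Then argue as in Claim II. The other unbounded zone is symmetric. ∎

**Proof of Lemma 5.** Let $L=L(h)$ and $m=2nN+1$. Put $s_j=jh/m$ for $0\le j\le m$. Let $B_j$ be the set of pairs $(A,z)$ such that $z$ is a gate and $A\in M_{\theta^{s_j}}(z)$.

We have $B_0\subseteq\dots\subseteq B_m$, and there are at most $2nN$ pairs. So $B_j=B_{j+1}$ for some $j$. Let $s$ be the midpoint of $s_j$ and $s_{j+1}$, and let $h'=h/(2m)$. Since $m\le3nN$, we have $2W^2/h'\le L$. Lemma 4, applied to $\theta^s$ and $h'$, shows that $M_{\theta^s}$ is $L$-flat.

This flat interpretation is a model of $\Pi_\theta$ and $D$. Hence
$$M_\theta\subseteq F_{\theta,L}\subseteq M_{\theta^s}\subseteq M_{\theta^h}.\qquad∎$$

**Proof of Theorem 1.** Consider only those rational $s$ for which $\theta^s$ is positive. They form an interval. Let $s_A$ be the infimum of the $s$ for which $A$ holds at arbitrarily late times in $M_{\theta^s}$. The first assertion is immediate.

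Let $s>s_A$. Choose $s_0<s$ such that $A$ holds at arbitrarily late times in $M_{\theta^{s_0}}$. Change the time unit and choose $W$ so that $\theta^{s_0}$ and $\theta^s$ are admissible. Lemma 5, with a sufficiently small $h$, gives $s_1\in(s_0,s)$ such that $M_{\theta^{s_1}}$ is $L$-flat for some $L$.

This model contains $M_{\theta^{s_0}}$. So $A$ holds somewhere in its rightmost zone, and hence throughout that zone. The same is then true in the larger model $M_{\theta^s}$.

The past is symmetric. Outside the at most $2N$ thresholds, each of the $N$ atoms is eventually constant in both directions. ∎

**Proof of Corollary 1.** The proofs of Lemmas 2–5 and Theorem 1 do not use rationality, so they hold over $\mathbb R$.

Fix $D$ and $A$. Let $E$ be the set of $\theta\in\mathbb R^k_{>0}$ for which $A$ holds at arbitrarily late times. It is upward closed. If $A$ is not eventually constant towards the future in $M_\theta$, then $\theta\in E$ and $s_A=0$. So $\theta$ lies on the boundary of $E$ in $\mathbb R^k_{>0}$.

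Suppose that $\theta$ is in the closure of $E$, that $s>0$, and that $\theta^s$ is positive. Choose $\theta'\in E$ with $\|\theta'-\theta\|_\infty<s/2$. Every vector within $s/2$ of $\theta^s$ lies above $\theta'$, so $\theta^s$ is interior to $E$. Hence the boundary meets each line parallel to $e$ at most once. It is a Borel set, so it is null by Fubini's theorem.

Take the union of these null sets over both time directions, all atoms, and the countably many databases. ∎

### A.3 Proofs for Section 4

**Proof of Lemma 6.** Gates belong to $X+\mathbb Z$, so each part of the $2^{-j}$-ruler lies inside a zone or is disjoint from all zones. The complement of the zones is the union of the $n$ intervals $(x-L,x+L)$ with $x\in X$. Each contains at most $2nL2^j$ ruler points and at most $2nL2^j+1$ open parts. So each atom has at most
$$n(4nL2^j+1)+n+1\le7n^2L2^j$$
level-$j$ cells.

An interpretation is a union of level-$j$ cells iff it is $L$-flat and $2^{-j}$-regular. Each such interpretation is also a union of level-$(j+1)$ cells.

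We claim that, throughout phase $j$, the interpretation $I$ is a union of level-$j$ cells and $D\subseteq I\subseteq F_{\theta[j],L}$. This holds after Line 1. Line 3 preserves it by Lemma 1, and because $F_{\theta[j],L}$ is closed under the rules and under widening. It carries over to the next phase because $\theta[j]\preceq\theta[j+1]$.

Every round that changes $I$ adds a level-$j$ cell, so phase $j$ terminates. At that point $I$ is an $L$-flat model of $\Pi_{\theta[j]}$ and $D$, and so $I=F_{\theta[j],L}$. Thus phase $j$ adds exactly $U_j$ cells, in at most $U_j+1$ rounds.

At all times $I$ is a union of at most $U$ cells of various levels. Its list of maximal intervals therefore has at most $U$ entries. Their finite endpoints lie in $X+2^{-b}\mathbb Z$, within distance $L$ of $X$, so they have polynomial bit length.

One round takes polynomial time on such lists. Conjunction is intersection of interval lists. A box is evaluated on each maximal interval, and since or until on each pair of maximal intervals [7, 22]. Widening and merging intervals are also polynomial. ∎

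**Proof of Theorem 2.** Round $\theta$ in the loosening direction to multiples of $h/2$. This gives $\theta'$ with $\theta\preceq\theta'\preceq\theta^{h/2}$. Let $I^+=F_{\theta',L(h/2)}$, which is a model of $\Pi_\theta$ and $D$. By Lemma 5,
$$M_\theta\subseteq I^+\subseteq M_{(\theta')^{h/2}}\subseteq M_{\theta^h}.$$
The same construction, started from $\theta^{-h}$, gives $I^-$. All vectors involved are admissible because $\theta$ is central.

Both calls to Algorithm 1 have $2^b=2/h$. By Lemma 6, the work of each is at most
$$14n^2N\,L(h/2)\,2^b=O(n^3N^2W^2/h^2).\qquad∎$$

**Proof of Corollary 2.** The answer is a monotone function of the least model. Apply Theorem 2 with tolerances $1,\frac12,\frac14,\dots$ until $I^-$ and $I^+$ give the same answer. That answer is correct for $M_\theta$. The process stops no later than the first tolerance that is at most $h$, and this tolerance exceeds $h/2$. ∎

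**Proof of Lemma 7.** We have $\theta\preceq\theta^h\preceq\theta+hv$. So, for an up-set $E$,
$$\Pr[\theta^h\in E,\ \theta\notin E]\le\Pr[\theta+hv\in E]-\Pr[\theta\in E].$$
Adding $hv$ replaces each $\xi_j$ by $\xi_j+c_jh$. Since $c_jh$ is a multiple of $2^{-b}$, this changes the distribution of $\xi_j$ by at most $|c_j|h/\sigma$ in total variation. By independence, the joint distribution changes by at most the sum of these amounts. ∎

**Proof of Theorem 3.** (a) Termination follows from Lemma 6. Lemma 5, applied to $\theta^{-h}$, gives
$$\mathit{lower}=F_{\theta^{-h},L(h)}\subseteq M_\theta\subseteq F_{\theta,L(h)}=\mathit{upper}.$$
If the outer interpretations agree on all zones, then $M_\theta$ is $L(h)$-flat. It is then the least $L(h)$-flat model, which is $\mathit{upper}$.

(b) The cells and zones depend on $D$, $L$ and the level, but not on $\theta$. Fix $L$ and a fact $\gamma$. Let $E$ be the upward closure of the set of admissible $\theta'$ with $\gamma\subseteq F_{\theta',L}$. By monotonicity, an admissible $\theta'$ lies in $E$ iff $\gamma\subseteq F_{\theta',L}$. Translates of up-sets are up-sets, so Definition 2 gives
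$$\Pr\big[\gamma\subseteq F_{\theta^s,L}\ \text{ and }\ \gamma\not\subseteq F_{\theta^{s-\delta},L}\big]\le\varphi\delta\tag{2}$$
whenever $-2\le s-\delta<s\le0$ and $\delta$ is a multiple of $2^{-b}$.

Let $h_*$ be the largest power of two that is at most $p/(4nN\varphi)$. By assumption, $2^{-b}\le h_*\le1$. Also $h_*>p/(8nN\varphi)$, so
$$L(h_*)\le96\,n^2N^2W^2\varphi/p .$$
We analyse the calls for all $h\ge h_*$ as if the algorithm did not stop early.

*Claim I. The test in Line 4 fails for $h_*$ with probability at most $p/2$.*

If it fails, then for some atom $A$ and some zone $Z$, the fact $A@Z$ holds in $\mathit{upper}$ but not in $\mathit{lower}$. By (2) and a union bound, this has probability at most $(n+1)N\varphi h_*\le p/2$.

*Claim II. A call $\mathtt{Flat}(\theta^s,L)$ with $s\in\{0,-h\}$ has expected work at most $14(b+1)n^2NL\varphi$.*

By Lemma 6, $U_0\le7n^2NL$. For $1\le j\le b$, put $\delta=2^{1-j}$. Then
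$$\theta^{s-\delta}\preceq\theta^s[j-1]\preceq\theta^s[j]\preceq\theta^s .$$
So a cell counted by $U_j$ is contained in $F_{\theta^s,L}$ and not in $F_{\theta^{s-\delta},L}$. By (2) and linearity of expectation,
$$\mathbb E[U_j]\le7n^2NL\,2^j\cdot\varphi\,2^{1-j}=14n^2NL\varphi .$$
Summing over $j$ proves the claim.

There are two calls for each $h$, and $\sum_{h\ge h_*}L(h)\le2L(h_*)$. The expected total work of these calls is therefore at most $56(b+1)n^2N\varphi L(h_*)$. By Markov's inequality, with probability at least $1-p/2$ it is at most
$$112(b+1)n^2N\varphi L(h_*)/p=O\big((b+1)n^4N^3W^2\varphi^2/p^2\big).$$
Claim I and Lemma 6 complete the proof. ∎

### A.4 Proofs for Section 5

Both lower bounds use the standard encoding of a space-bounded computation. Fix a deterministic Turing machine that decides a PSpace-complete language in polynomial space. On input $w$ it halts within $R=2^{\mathrm{poly}(|w|)}$ steps, and we let a halting configuration repeat forever.

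A configuration is a set of constants, one per tape position. Each records the position, its symbol, and the state if the head is there. The database lists the local transitions as facts $\mathit{Step}(x_1,x_2,x_3,y)$, where $y$ is the next content of the middle one of three adjacent positions. It contains $\mathit{Step}(c,c,c,c)$ for each of the two end markers $c$, and $\mathit{Acc}(c)$ for the constants that carry the accepting state. These polynomially many facts hold at all times. We use the rules
$$\mathit{Was}(x_1)\land\mathit{Was}(x_2)\land\mathit{Was}(x_3)\land\mathit{Step}(x_1,x_2,x_3,y)\to\mathit{On}(y),\tag{3}$$
$$\mathit{On}(x)\land\mathit{Acc}(x)\to\mathit{Done},\qquad\Diamond^-_{[0,\infty)}\mathit{Done}\to\mathit{Goal}.$$
It remains to make $\mathit{Was}$ describe the preceding configuration.

**Proof of Theorem 4.** (a) Gordan's theorem [16] states that, for a rational matrix $B$, exactly one of the following holds: $Bc>0$ for some rational $c$, or $m^{\mathsf T}B=0$ for some nonzero rational $m\ge0$.

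Apply it to $B_{ij}=e_iv^{(j)}_i$, where the $v^{(j)}$ form the given basis. The second alternative says that $V$ is balanced. So the first holds. After clearing denominators, $c$ satisfies the hypothesis of Lemma 7.

(b) Let $m$ witness that $V$ is balanced. For admissible $\theta\in V$, put
$$\pi=\sum_{e_i=+1}m_i\theta_i=\sum_{e_i=-1}m_i\theta_i .$$
Then $1\le\pi\le W\|m\|_1$.

A *pulse* $(l,r)$ is an interval with these endpoints, open or closed at either end. On a pulse of length at least $2W$, the operator $\Diamond^-_{\langle t_1,t_2\rangle}$ gives $(l+t_1,r+t_2)$, and $\boxminus_{\langle t_1,t_2\rangle}$ gives $(l+t_2,r+t_1)$. So a bound of sign $-1$ moves the left end, and a bound of sign $+1$ moves the right end.

Let $O$ be the operator containing $\theta_i$. We define a gadget that moves only one end of the pulse.

- If $e_i=+1$, use $P(x)\to Q(x)$ and $O\,P(x)\to Q(x)$. These turn $(l,r)$ into $(l,r+\theta_i)$.
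- If $e_i=-1$, use $O\,P(x)\to P'(x)$ and $P(x)\land P'(x)\to Q(x)$. These turn $(l,r)$ into $(l+\theta_i,r)$.

Chain $m_i$ copies of the gadget for each $i$, with fresh predicates and with the positive signs first. This chain translates a pulse of length $2W$ by exactly $\pi$. Between gadgets, the pulse has length between $2W$ and $2W+\pi$.

Connect $\mathit{On}$ to $\mathit{Was}$ by $4W$ copies of the chain. The total delay is $\tau=4W\pi$. Within any gadget, a pulse and everything derived from it occupy an interval of length at most $3W+\pi<\tau$. Hence input pulses that are $\tau$ or more apart do not interact.

Put the initial configuration into $\mathit{On}$ on $[0,2W]$. By induction, $\mathit{On}$ holds only on the pulses $(j\tau,j\tau+2W)$, and on the $j$-th pulse it describes the $j$-th configuration. So the machine accepts iff $\mathit{Goal}$ holds at time $4W^2\|m\|_1R+1$. Neither the shape of the program, nor the database, nor the query depends on $\theta$. ∎

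**Proof of Proposition 1.** Add the conjunct $\mathit{Clk}(z)$ to the body of (3), and add the rules
$$\mathit{Clk}(x)\land\mathit{Up}(x,y)\to P(y),\qquad\Diamond^-_{[\theta_1,\theta_2]}P(y)\to\mathit{Clk}(y),$$
$$\mathit{Clk}(x)\land\mathit{Down}(x,y)\to Q(y),\qquad\boxminus_{[\theta_3,\theta_4]}Q(y)\to\mathit{Clk}(y),$$
$$\Diamond^-_{[\theta_5,\theta_6]}\mathit{On}(x)\to\mathit{Was}(x).$$
Let $\theta^*=(100,103,100,103,70,130)$ and $W=140$. Assume $\|\theta-\theta^*\|_\infty\le1$.

The database contains a directed cycle of fresh constants starting at $c_0$. Each edge is an $\mathit{Up}$ or $\mathit{Down}$ fact that holds at all times. It also contains $\mathit{Clk}(c_0)@[0,10]$, and the initial configuration in $\mathit{On}$ on $[0,10]$.

A clock pulse travels around the cycle. Each step moves its left end by an amount in $[99,104]$. An $\mathit{Up}$ step increases its length by $u=\theta_2-\theta_1$, and a $\mathit{Down}$ step decreases it by $d=\theta_4-\theta_3$. Both $u$ and $d$ lie in $[1,5]$.

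*Claim. As long as all pulse lengths lie in $[5,15]$, the predicate $\mathit{On}$ describes the $j$-th configuration throughout the $j$-th pulse, and is empty between pulses.*

Points of the same pulse are at most $15$ apart. Points of consecutive pulses are between $84$ and $119$ apart. Points of other pairs of pulses are at least $183$ apart. Now $\theta_5\in[69,71]$ and $\theta_6\in[129,131]$. So during each pulse, $\mathit{Was}$ describes exactly the content of $\mathit{On}$ during the preceding pulse. The claim follows by induction.

The $R$-th pulse starts by time $T=104R$. If the length condition holds for all pulses that start by time $T$, then the machine accepts iff $\mathit{Goal}$ holds at $T$. Later pulses are irrelevant, because all operators look into the past.

(a) Start with length $\ell=10$. Choose $\mathit{Up}$ when $\ell\le10$, and $\mathit{Down}$ otherwise. The resulting map on lengths is rotation by $u$ on the half-open interval $(10-d,10+u]\subseteq[5,15]$, viewed as a circle of length $u+d$. Since $u$ and $d$ are rational, the length returns to $10$ after finitely many steps.

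Use this sequence of choices as the cycle. Its size depends only on $\theta$. The length condition then holds forever, so the reduction is correct. Moreover, $\mathit{Clk}(c_0)$ is not eventually constant.

(b) Use the cycle with one $\mathit{Up}$ edge followed by one $\mathit{Down}$ edge. At $\theta^*$, the lengths alternate between $10$ and $13$. If $\|\theta-\theta^*\|_\infty\le1/(2R)$, then each step adds an error of at most $1/R$. So the lengths stay in $[8,15]$ for the first $2R$ steps. Pulse $2R$ starts no earlier than $198R>T$, so the reduction is correct for all such $\theta$. ∎
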